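# The Price of Obliviousness: Maximum Coverage over a Matroid

Claude

*Autonomous unpublished manuscript*

**Abstract**

Filmus and Ward showed that non-oblivious local search approximates Maximum Coverage over a matroid within $1-1/e$, whereas oblivious local search with exchanges of constant size stays near $1/2$. We show that this limitation extends to all *oblivious* algorithms, by which we mean algorithms that learn about the objective function only by evaluating it on bases.

Let $n\ge100$ and $1/n\le\epsilon\le0.49$. On partition matroids of rank $n$ over $s\ge n^4$ sets, every randomized oblivious algorithm with approximation ratio $1/2+\epsilon$ makes $s^{\Omega(\sqrt{\epsilon n})}$ queries. For constant $\epsilon$, a superpolynomial bound holds even on instances of size polynomial in $s$. By contrast, on uniform matroids polynomially many queries are known to beat $1/2$ by a constant.

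The exponent is optimal up to a constant factor. We give an oblivious algorithm that attains $1/2+\epsilon$ with $s^{O(\sqrt{\epsilon n})}$ exact queries, and unrestricted computation, on every strongly base orderable matroid. These include all partition matroids.

**Keywords and phrases** maximum coverage; matroids; local search; query complexity; lower bounds

## 1 Introduction

An instance of *maximum coverage over a matroid* consists of a weighted universe $U$, a family $\mathcal F$ of $s$ subsets of $U$, and a matroid of rank $n$ on $\mathcal F$. The task is to choose a base whose sets cover as much weight as possible.

The simplest local search algorithm for this problem exchanges up to $k$ sets whenever this increases the covered weight. Filmus and Ward [8] showed that its locality ratio is at most $(n-1)/(2n-1-k)$, with equality on strongly base orderable matroids. They then obtained the ratio $1-1/e$ by guiding the search with an auxiliary function that rewards multiple coverage. No better constant is possible in polynomial time unless $\mathsf P=\mathsf{NP}$ [6].

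The auxiliary function uses more information than the value of a solution, and it is natural to ask whether this information is needed. An algorithm that sees only the values of solutions can still restart, anneal, recombine solutions, or fit a model to what it has seen. A bad local optimum rules out none of these strategies. Indeed, for *uniform* matroids, Feige and Tennenholtz [7] beat $1/2$ by a constant using the values of polynomially many bases.

### 1.1 Our contribution

We call an algorithm *oblivious* if its only access to the objective function is an oracle for the value of a base. It may be adaptive and randomized, and may compute for as long as it likes.

Write the desired ratio as $1/2+\epsilon=1-\delta$, and suppose that $\epsilon,\delta\ge1/n$ and $s\ge n^4$. We prove that on partition matroids an oblivious algorithm needs
$$s^{\Omega\left(\sqrt{\epsilon n/\delta}\right)}$$
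queries (Corollary 4). Polynomially many queries therefore give only $1/2+O(1/n)$. For constant $\epsilon$, we also obtain a bound of $s^{\Omega(\log s/\log\log s)}$ on instances of size polynomial in $s$ (Corollary 5). Given these instances explicitly, non-oblivious local search attains $1-1/e$ in polynomial time.

The lower bound rests on an example. We construct a base $S$ such that every base within $k$ exchanges of $S$ has *exactly* the same value as $S$, although this value is at most a fraction
$$\frac{n+O(k^2)}{2n+O(k^2)}$$
of the optimum (Theorem 2). This resembles the locality ratio of [8], with $k^2$ in place of $k$.

The square is unavoidable. On strongly base orderable matroids, we attain the ratio $1/2+\epsilon$ with
$$s^{O\left(\sqrt{(\epsilon n/\delta)\log(1/\delta)}\right)}$$
queries (Corollary 10). Our algorithm uses the exact values of small exchanges to predict the values of much larger ones. Its running time is exponential, and its purpose is to show that the lower bound is tight. When $\delta$ is bounded away from zero, the oblivious query complexity on partition matroids is thus $s^{\Theta(\sqrt{\epsilon n})}$.

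### 1.2 Comparison with existing bounds

The closest earlier work is that of Feige and Tennenholtz [7], who study this oracle on uniform matroids. For general monotone submodular functions, they show that the ratio $1/2+\epsilon$ requires a number of queries exponential in $\epsilon n$. Pedramfar and Aggarwal [13] recently determined the optimal ratio for base queries, in the worst case over matroids, in terms of curvature and weak diminishing returns. Their lower bound also uses uniform matroids.

Neither result gives a barrier at $1/2$ for coverage functions. By the algorithm of [7], no construction on uniform matroids can do so. To our knowledge, the barrier was previously known for coverage functions only against particular algorithms, such as local search [8].

On the algorithmic side, oblivious local search needs exchanges of size $\Theta(\epsilon n)$ to reach $1/2+\epsilon$. Our query bound replaces this exponent by its square root.

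### 1.3 Future work

We do not know whether the upper bound holds for all matroids, or whether its factor $\sqrt{\log(1/\delta)}$ is necessary.

### 1.4 Paper organization

Section 2 reviews related techniques. Section 3 defines the model and proves the lower bound, and Section 4 proves the upper bound. Two lemmas about polynomials are proved in the appendix.

## 2 Related work

Non-oblivious local search is due to Alimonti [1] and to Khanna, Motwani, Sudan and Vazirani [10]. Filmus and Ward [9] extended their algorithm to monotone submodular functions. The auxiliary function in [9] is a combination of the values of subsets of the current base. Hence polynomially many queries to *independent sets* suffice for every constant ratio below $1-1/e$.

Hiding a good solution so that small intersections with it are invisible goes back to Nemhauser and Wolsey [12]. The difficulty here is to do so with a coverage function. Chakrabarty and Huang [4] and Balkanski, Rubinstein and Singer [2] construct indistinguishable coverage functions for property testing and for optimization from samples.

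Linial and Nisan [11] found a threshold at $\sqrt n$ for approximate inclusion–exclusion, by turning a linear program into a question about polynomials. We follow the same route, although our program constrains all finite differences of the polynomial. Our upper bound uses the fact that a bounded polynomial with a zero of high order on the boundary of a disc is small inside it. Estimates of this kind are classical; see Borwein, Erdélyi and Kós [3]. We prove the variant that we need. Our symmetric variables are adapted from [8].

## 3 A lower bound for oblivious algorithms

For $S\subseteq\mathcal F$, let $w(S)$ be the total weight of the elements covered by $S$. An oblivious algorithm receives:

- The names of the $s$ members of $\mathcal F$, but not their contents.
- Full knowledge of the matroid.
- An oracle that returns the exact value $w(S)$ of any base $S$.

It has approximation ratio $\theta$ if, on every instance, the expected value of the base it outputs is at least $\theta$ times the optimum. Query bounds refer to the worst case. The greedy algorithm is not oblivious in this sense, since it evaluates partial solutions. We allow different members of $\mathcal F$ to have the same contents. They can be made distinct by adding private elements of weight zero.

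Given collections $S=\{S_1,\dots,S_n\}$ and $O=\{O_1,\dots,O_n\}$, define for $I\subseteq[n]$ the *hybrid*
$$X_I=\{S_i:i\notin I\}\cup\{O_i:i\in I\}.$$
We say that $(S,O)$ is *$k$-flat* if $w(X_I)=w(S)$ whenever $|I|\le k$.

Our set systems have one element for each pair of disjoint sets $L,G\subseteq[n]$, not both empty. This element belongs to $S_i$ for $i\in L$ and to $O_j$ for $j\in G$. We spread a total weight of $x_{l,g}$ evenly over the elements with $|L|=l$ and $|G|=g$. Thus
$$w(S)=\sum_{l\ge1}x_{l,g},\qquad w(O)=\sum_{g\ge1}x_{l,g}.$$

The hybrid $X_I$ misses the element $(L,G)$ exactly when $L\subseteq I$ and $G\cap I=\emptyset$. Let $\varphi_{l,g}(t)$ be the probability of this event for a uniformly random $I$ of size $t$, and let $\varphi_{0,0}=1$. By symmetry, every hybrid with $|I|=t$ misses weight exactly $\sum x_{l,g}\varphi_{l,g}(t)$.

Consider first $x_{0,1}=x_{1,1}=1$, with all other weights zero. The missed weight is
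$$\frac{n-t}{n}+\frac{t(n-t)}{n(n-1)}=1-\frac{t(t-1)}{n(n-1)}.$$
This pair is $1$-flat and has $w(S)/w(O)=1/2$, but a double exchange improves $S$ slightly.

We can remove this signal by adding a light element that lies in all of the $O_j$. For $n\ge3$, take
$$x_{1,1}=n-1,\qquad x_{0,1}=n-3,\qquad x_{0,n}=2/n.$$
The missed weight is now $(n-1)(n-2)/n$ for each of $t=0,1,2$. So the pair is $2$-flat, and $w(S)/w(O)=n/(2n-2)$.

Such corrections remain cheap until $k$ is about $\sqrt n$. We deduce this from the following lemma, in which $\Delta P(g)=P(g+1)-P(g)$.

▶ **Lemma 1.** *There is a universal constant $C\ge5$ with the following property. Let $n\ge3$ and $1\le k<n$. Suppose that $\theta\in\mathbb R$ and a real polynomial $P$ of degree at most $k$ satisfy:*

*(a) $P(0)=0$, $P(1)\le1$, and $P(g)\ge\theta$ for $g=1,\dots,n$.*

*(b) $(-\Delta)^lP(g)\ge\theta-1$ for all integers $l,g\ge1$ with $l+g\le n$.*

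*Then*
$$\theta\le\theta_k:=\frac{n+C(k-1)^2}{2n+C(k-1)^2}.$$

▶ **Theorem 2.** *For $n\ge3$ and $1\le k<n$, there is a $k$-flat pair with $w(O)=1$ and $w(S)\le\theta_k$.*

**Proof.** Consider the linear program that minimizes $\sum_{l\ge1}x_{l,g}$ over $x\ge0$, subject to
$$\sum_{g\ge1}x_{l,g}=1,\qquad \sum_{l,g}x_{l,g}\bigl(\varphi_{l,g}(0)-\varphi_{l,g}(t)\bigr)=0\quad(1\le t\le k).$$
Its dual maximizes $\theta$ over real $\theta,\lambda_1,\dots,\lambda_k$, subject to
$$P_l(g):=\sum_{t=1}^k\lambda_t\bigl(\varphi_{l,g}(t)-\varphi_{l,g}(0)\bigr)\ \ge\ \theta\,\mathbf 1_{g\ge1}-\mathbf 1_{l\ge1}\qquad(1\le l+g\le n).\tag{1}$$
The zero vector is feasible for the dual. By strong duality, it suffices to show that (1) implies $\theta\le\theta_k$.

We have $\varphi_{0,g}(t)=\binom{n-g}{t}/\binom nt$, which is a polynomial of degree $t$ in $g$. Hence $P=P_0$ is a polynomial of degree at most $k$, and $P(0)=0$.

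When $l+g<n$, splitting on whether one further index lies in $I$ gives $\varphi_{l,g}=\varphi_{l+1,g}+\varphi_{l,g+1}$. By induction on $l$,
$$P_l(g)=(-\Delta)^lP(g)\qquad(l+g\le n).$$
The constraints (1) with $l=0$ and with $(l,g)=(1,0)$ now give condition (a) of Lemma 1. Those with $l,g\ge1$ give condition (b). ◀

We next hide $O$ among many copies of $S$.

▶ **Theorem 3.** *Let $n\ge3$, $1\le k<n$ and $m=\lfloor s/n\rfloor\ge2$. On partition matroids of rank $n$ over $s$ sets, an oblivious algorithm making at most $q$ queries has approximation ratio at most*
$$\theta_k+(q+1)(n/m)^{k+1}.$$

**Proof.** Take the pair from Theorem 2. Divide the $s$ names into $n$ parts of size at least $m$, and let a base contain one name from each part. Independently for each $i$, assign $O_i$ to a uniformly random name in part $i$, and assign $S_i$ to the other names in that part. The optimum does not depend on these choices, and it is at least $1$.

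Fix the random bits of the algorithm, and consider the run in which every answer is $w(S)$. This is its run on the instance in which all names in part $i$ receive $S_i$. The run specifies at most $q+1$ bases, counting the output, and they do not depend on the positions of the $O_i$. Each contains more than $k$ of these positions with probability at most $\binom n{k+1}m^{-(k+1)}\le(n/m)^{k+1}$.

If none of them does, then by flatness the actual run coincides with this run, and the output has value $w(S)\le\theta_k$. Averaging over the random bits proves the bound for a random instance, and therefore for some fixed instance. ◀

▶ **Corollary 4.** *Let $\epsilon,\delta\ge1/n$ satisfy $\epsilon+\delta=1/2$, and let $s\ge n^4$. An oblivious algorithm with ratio $1/2+\epsilon$ on partition matroids of rank $n$ over $s$ sets makes at least $s^{\frac14\sqrt{\epsilon n/(C\delta)}}-1$ queries.*

**Proof.** The assumptions force $n\ge4$ and $s\ge256$. Put $k=1+\lfloor\sqrt{\epsilon n/(C\delta)}\rfloor$, so that $k\le1+n/\sqrt{10}<n$. Then
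$$\theta_k\le\frac{1+\epsilon/\delta}{2+\epsilon/\delta}=\frac1{2(1-\epsilon)}\le\frac12+\epsilon-\epsilon\delta.$$
Moreover, $\epsilon\delta\ge1/(4n)\ge s^{-1/2}$ and $n/m\le2n^2/s\le s^{-3/8}$. Theorem 3 gives
$$q+1\ge s^{3(k+1)/8-1/2}\ge s^{k/4}.\qquad ◀$$

The universe in Theorem 2 is exponentially large in $n$. Most of it can be discarded.

▶ **Corollary 5.** *For every constant $\epsilon>0$ and infinitely many $s$, an oblivious algorithm with ratio $1/2+\epsilon$ needs $s^{\Omega(\log s/\log\log s)}$ queries. This holds even on partition matroid instances with $s$ sets, $O(s)$ elements, and rational weights of bit length polynomial in $s$.*

**Proof.** For $k\ge2$, put $n=k^3$ and $s=n^{k+2}$. Treat the weight of each element $(L,G)$ as a separate non-negative variable, and minimize $w(S)$ subject to $k$-flatness and $w(O)=1$. By Theorem 2, the minimum is at most $\theta_k$.

This program has $\sum_{t=0}^k\binom nt\le s$ equations, with coefficients in $\{0,\pm1\}$. A basic optimal solution therefore has at most $s$ non-zero weights, each of bit length polynomial in $s$.

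Use these weights in the proof of Theorem 3. Since $n/m=n^{-k}\le s^{-1/2}$, an algorithm with $q+1\le s^{k/2}$ has ratio at most $\theta_k+s^{-1/2}=1/2+O(1/k)$. Finally, $k=\Theta(\log s/\log\log s)$. ◀

## 4 Tightness on strongly base orderable matroids

A matroid is *strongly base orderable* if any two bases $S,B$ can be numbered so that all their hybrids $X_I$ are bases. Partition matroids have this property. We fix such a numbering for every pair of bases. A set in $S\cap B$ must receive the same index in both, since otherwise some hybrid would have fewer than $n$ members.

For a pair $(S,B)$, let $x_*$ be the weight of the elements lying in $S_i\cap B_i$ for some $i$. For $1\le l+g\le n$, let $x_{l,g}$ be the weight of the other elements that lie in exactly $l$ sets of $S$ and $g$ sets of $B$. We call $x$ the *vector* of the pair. For any non-negative vector with these coordinates, define its *profile* by
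$$H_x(z)=x_*+\sum_{l,g}x_{l,g}\bigl(1-z^l(1-z)^g\bigr).$$

If $x$ is the vector of $(S,B)$, then
$$H_x(z)=\sum_{I\subseteq[n]}z^{|I|}(1-z)^{n-|I|}\,w(X_I).\tag{2}$$
Indeed, for $z\in[0,1]$ both sides equal the expectation of $w(X_I)$ when each index joins $I$ independently with probability $z$. By (2), the values of the bases within $k$ exchanges of $S$ determine $H_x$ modulo $z^{k+1}$, for all $B$ at once.

▶ **Lemma 6.** *If $x$ is the vector of $(S,B)$ and $0\le p\le1$, then*
$$H_x(p)\ge(1-p)^2w(S)+p\,w(B),\tag{3}$$
$$\sum_{i=1}^n\bigl(w(X_{\{i\}})-w(S)\bigr)=H_x'(0)\ge w(B)+w(S\cap B)-2w(S)+\sum_g(g-1)x_{0,g}.\tag{4}$$

**Proof.** The random hybrid with parameter $p$ covers an element with probability at least $1-p$ if only $S$ covers it, and at least $p$ if only $B$ does. If both do, the probability is at least $1-p(1-p)=(1-p)^2+p$. This gives (3).

The equality in (4) follows from (2). For the inequality, note that $H_x'(0)=\sum_g g\,x_{0,g}-\sum_gx_{1,g}$. Now use $\sum_gx_{0,g}\ge w(B)-w(S)$ and $\sum_gx_{1,g}\le w(S)-x_*\le w(S)-w(S\cap B)$. ◀

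By (3), the ratio $1/(2-p)$ is within reach if we can find a base $B$ for which $H_x(p)$ is nearly maximal. We therefore want to estimate $H_x(p)$ from the first $k+1$ coefficients of $H_x$. Fix $0<p<1$, an integer $k\ge2$, and $\eta$ such that
$$\exp\left(-\frac{k-1}{2}\operatorname{arsinh}\frac{(k-1)(1-p)}{np}\right)\le\eta\le\frac1{100}.\tag{5}$$
Let $\Gamma$ be the complex circle $|z-1/2|=1/2$.

▶ **Lemma 7.** *Let $D$ be a polynomial of degree at most $n$ that is divisible by $z^{k+1}$. If $|D(z)|\le M|z||z+p|$ on $\Gamma$, then $|D(p)|\le2p^2M\eta$.*

Near the ratio $1/2$, the gain promised by (3) is only of order $p^2$, so we need an error of the same order. Let $r_{l,g}(z)$ be $z^l(1-z)^g$ with its constant and linear terms removed, and put
$$Z_l(x)=\sum_gx_{l,g}\,|r_{l,g}(p)|\qquad(l=0,1).$$

▶ **Lemma 8.** *Let $x,y\ge0$ satisfy $H_x\equiv H_y\pmod{z^{k+1}}$ and $H_x(0)\le1$. If $Z_1(x)\le2p^2$ and $Z_0(y)\le2p^2$, then $|H_x(p)-H_y(p)|\le100\eta p^2$.*

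**Proof.** We have
$$r_{1,g}(z)=-z\bigl(1-(1-z)^g\bigr),\qquad r_{0,g}(z)=(1-z)^g-1+gz=-\sum_{j=0}^{g-1}r_{1,j}(z).$$
In particular, $r_{1,g}(p)\le0\le r_{0,g}(p)$.

On $\Gamma$ we have $|z|\le1$, $|1-z|\le1$ and $|z+p|\ge\max(|z|,p)$. Hence
$$|1-(1-z)^g|\le\min(2,g|z|)\le2\min(1,gp)\frac{|z+p|}p\le4\bigl(1-(1-p)^g\bigr)\frac{|z+p|}p.$$
It follows that $|r_{l,g}(z)|\le4p^{-2}|r_{l,g}(p)|\,|z||z+p|$ for $l=1$. Summing over $j$ gives the same inequality for $l=0$. For $l\ge2$ we have $|r_{l,g}(z)|\le|z||z+p|$. In each of $x$ and $y$, the coordinates with $l\ge2$ sum to at most $H_x(0)\le1$.

Let $D=H_x-H_y=\sum(y_{l,g}-x_{l,g})r_{l,g}$, and let
$$Z=Z_0(x)+Z_1(x)+Z_0(y)+Z_1(y)+2p^2.$$
Lemma 7 applies with $M=4Z/p^2$, and gives $|D(p)|\le8\eta Z$.

On the other hand,
$$D(p)=Z_1(x)+Z_0(y)-Z_0(x)-Z_1(y)+Y,$$
where $Y$ collects the terms with $l\ge2$ and satisfies $|Y|\le p^2$. Thus $Z_0(x)+Z_1(y)\le5p^2+|D(p)|$, and so $Z\le11p^2+|D(p)|$. We conclude that $|D(p)|\le88\eta p^2/(1-8\eta)\le100\eta p^2$. ◀

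In our application, $x$ is the unknown vector of a pair and $y$ is a guess. Call $(B,y)$ *admissible* for $S$ if $B$ is a base, $y\ge0$, $Z_0(y)\le2p^2w(S)$, and $H_y$ agrees with the profile of $(S,B)$ modulo $z^{k+1}$.

The base $S$ itself, with the vector of $(S,S)$, is admissible. For each $B$ the admissible vectors form a compact set, since $H_y(0)$ and $H_y'(0)$ together bound all coordinates. So the maximum in the algorithm below exists.

The algorithm cannot enforce the condition on $Z_1(x)$. When that condition fails, however, a small random part of $B$ covers unusually much weight. The inner loop exploits this by keeping that part and optimizing the rest.

**Algorithm 1** Extrapolate$(p,k,N,T)$

```
S ← any base
repeat T times
    query all bases within k exchanges of S, including S
    S' ← the best of these bases
    (B, y) ← an admissible pair for S maximizing H_y(p)
    I ← a random subset of [n], each index independently with probability p
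    X ← the hybrid X_I of (S, B)
    R ← {B_i : i ∈ I}
    repeat N times
        X ← the best base that contains R and is within one exchange of X
    S ← the better of S' and X
return S
```

▶ **Theorem 9.** *Assume (5), and let $N=\lceil n\ln(8/p)\rceil$ and $T=\lceil(3n/p)\ln(1/(\eta p))\rceil$. On strongly base orderable matroids of rank $n\ge2$,* Extrapolate *has approximation ratio at least $1/(2-p)-101\eta p$.*

**Proof.** Let $O$ be an optimal base, and scale the weights so that $w(O)=1$. Put $\rho=(1-100\eta p)/(2-p)$. We claim that a round starting from $S$ has expected gain at least
$$\frac p{3n}\bigl(\rho-w(S)\bigr).\tag{6}$$
The theorem follows, since the expected final value is then at least $\rho-(1-p/(3n))^T\ge\rho-\eta p$.

No round decreases $w(S)$, so we may assume that $w(S)<\rho\le1/(2-p)$. Let $o$ be the vector of $(S,O)$. Let $(B,y)$ be the chosen pair, and let $x$ be the vector of $(S,B)$. There are three cases.

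*Case 1: $H_o'(0)>p\,w(S)$.* By (4), we also have $H_o'(0)\ge1-2w(S)$. One of these two bounds is at least $p/3$. Some single exchange therefore gains at least $p/(3n)$, which proves (6).

*Case 2: $Z_1(x)>2p^2$.* Here
$$\mathbb E\,w(R)\ge\sum_gx_{1,g}\bigl(1-(1-p)^g\bigr)=Z_1(x)/p>2p.$$
In particular, $p<1/2$. Let $O^R$ be the hybrid of $(O,B)$ that takes exactly the sets of $R$ from $B$. It retains each set of $O$ with probability at least $1-p$, so $\mathbb E\,w(O^R)\ge1-p$.

During the inner loop, consider the gap $\frac12\bigl(w(O^R)+w(R)\bigr)-w(X)$. It is initially at most $1$ and never increases. All hybrids of $(X,O^R)$ contain $R$. Applying (4) to this pair shows that each step removes at least a fraction $2/n$ of a positive gap. After $N$ steps the gap is at most $p/8$, and so
$$\mathbb E\,w(X)\ge\frac{1+p}2-\frac p8\ge\frac1{2-p}\ge\rho,$$
where the middle inequality uses $p<1/2$. This proves (6).

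*Case 3: $H_o'(0)\le p\,w(S)$ and $Z_1(x)\le2p^2$.* From (4) and $1\ge(2-p)w(S)$ we get
$$\sum_g(g-1)o_{0,g}\le p\,w(S)+2w(S)-1\le2p\,w(S).$$
Since $r_{0,g}(p)\le p(g-1)$, we have $Z_0(o)\le2p^2w(S)$. Thus $(O,o)$ is admissible, and $H_y(p)\ge H_o(p)$. Using (2), Lemma 8 and (3), in that order,
$$\begin{aligned}\mathbb E\,w(X)\ge H_x(p)&\ge H_o(p)-100\eta p^2\\&\ge(1-p)^2w(S)+p-100\eta p^2\\&=w(S)+p(2-p)\bigl(\rho-w(S)\bigr).\end{aligned}$$
This proves (6) in the last case. ◀

▶ **Corollary 10.** *Let $\epsilon,\delta\ge1/n$ satisfy $\epsilon+\delta=1/2$. On strongly base orderable matroids of rank $n$ over $s$ sets, an oblivious algorithm attains the ratio $1/2+\epsilon$ with $s^{O(\sqrt{(\epsilon n/\delta)\log(1/\delta)})}$ queries.*

**Proof.** Set
$$p=\frac{4\epsilon}{4\epsilon+\delta},\qquad\eta=\frac\delta{1000},\qquad\Lambda=\ln\frac1\eta,\qquad k=1+\left\lceil4\Lambda+4\sqrt{\epsilon n\Lambda/\delta}\right\rceil.$$
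Since $(1-p)/p=\delta/(4\epsilon)$ and $\operatorname{arsinh}u\ge\frac12\min(1,u)$, condition (5) holds. Also $2\epsilon\le p\le8\epsilon$, and therefore
$$\frac1{2-p}=\frac12+\epsilon+\frac{2\epsilon\delta}{1+2\epsilon}\ge\frac12+\epsilon+101\eta p.$$
Theorem 9 gives the required ratio.

Both $N$ and $T$ are polynomial in $n$, so the algorithm makes $s^{O(k)}$ queries. Finally, $\Lambda=O(1/\delta)$ and $\epsilon n\ge1$, so $k=O(\sqrt{\epsilon n\Lambda/\delta})$. ◀

## A Appendix

### A.1 Proof of Lemma 1

We use two published inequalities. Let $Q$ be a real polynomial of degree at most $d$, and let $J$ be an interval with integer endpoints and length $\ell\ge\max(d,1)$.

- **Coppersmith–Rivlin [5].** There are universal constants $a,b\ge1$ such that
$$\max_J|Q|\le a\,e^{bd^2/\ell}\max_{J\cap\mathbb Z}|Q|.$$
- **V. A. Markov (see [14]).** For $1\le j\le d$,
$$\max_J|Q^{(j)}|\le\left(\frac2\ell\right)^j\prod_{i=0}^{j-1}\frac{d^2-i^2}{2i+1}\,\max_J|Q|\le\frac{(2d^2/\ell)^j}{j!}\max_J|Q|.$$

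**Proof.** Let $\tau=1-\theta$, which is non-negative by (a). Define
$$Q(u)=\frac{P(1+u)-P(1)}u,$$
a polynomial of degree at most $d=k-1$. For each integer $1\le u\le n-1$, condition (a) and the case $l=1$ of (b) give
$$-\tau\le P(1+u)-P(1)\le u\tau.$$
Hence $|Q|\le\tau$ at the integers of $J=[1,n-1]$. Put $\kappa=d^2/(n-2)$.

For $1\le j\le d$, the mean value theorem for finite differences gives $\Delta^jQ(1)=Q^{(j)}(\xi)$ for some $\xi\in[1,j+1]\subseteq J$. The identity $i\binom{j+1}i=(j+1)\binom j{i-1}$ gives $\Delta^{j+1}P(1)=(j+1)\Delta^jQ(1)$. Combining the two inequalities above with $j+1\le2^j$, we obtain
$$|\Delta^{j+1}P(1)|\le\tau\,ae^{b\kappa}\frac{(4\kappa)^j}{j!}.\tag{7}$$

On polynomials of degree at most $k$, the shift $1+\Delta$ has inverse $\sum_{l=0}^k(-\Delta)^l$. Therefore $0=P(0)=\sum_{l=0}^k(-\Delta)^lP(1)$, and
$$\theta\le P(1)=\sum_{l=1}^k\bigl[-(-\Delta)^lP(1)\bigr].$$
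By (b), each summand is at most $\tau$. Together with (7), this yields $\theta\le\tau(1+\Sigma)$, where
$$\Sigma=\sum_{j\ge1}\min\left(1,\ ae^{b\kappa}\frac{(4\kappa)^j}{j!}\right).$$

If $\kappa\le1$, then $\Sigma\le ae^{b+4}\kappa$. If $\kappa>1$, then $(4\kappa)^j/j!\le2^{-j}e^{8\kappa}$ gives
$$\Sigma\le2+\log_2\bigl(ae^{(b+8)\kappa}\bigr)=O(\kappa).$$
Since $\kappa\le3d^2/n$, in both cases $\Sigma\le Cd^2/n$ for a universal constant $C\ge5$. Rearranging $\theta\le(1-\theta)(1+Cd^2/n)$ gives $\theta\le\theta_k$. ◀

### A.2 Proof of Lemma 7

**Proof.** Put $d=k-1$ and $F(z)=D(z)/(z(z+p))$. This rational function has a zero of order at least $d+1$ at $0$, and $|F|\le M$ on $\Gamma$. Its only possible poles are a simple pole at $-p$ and a pole of order at most $n$ at infinity.

Substitute
$$z=\frac1{1+v},\qquad v=\frac n{2d}\left(\frac1\zeta-\zeta\right).$$
The map $\zeta\mapsto v$ takes the open unit disc conformally onto the Riemann sphere minus the segment $[-in/d,\,in/d]$. When $|\zeta|=1$, the number $v$ is purely imaginary, and so $z\in\Gamma$. Inside the disc, the relevant points correspond as follows:

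- $z=0$ corresponds to $\zeta=0$.
- $z=\infty$ corresponds to $\zeta=-c_1$, where $c_1=e^{-\beta}$ and $\sinh\beta=d/n$.
- $z=-p$ corresponds to $\zeta=-c_2$, for some $c_2\in(0,1)$.
- $z=p$ corresponds to $\zeta_0=e^{-\gamma}$, where $\sinh\gamma=d(1-p)/(np)$.

It follows that
$$F(z(\zeta))\,\zeta^{-(d+1)}\left(\frac{\zeta+c_1}{1+c_1\zeta}\right)^n\frac{\zeta+c_2}{1+c_2\zeta}$$
is holomorphic on the closed unit disc. Its modulus is at most $M$ on the boundary, and hence also at $\zeta_0$.

Now $(1+c_2\zeta_0)/(\zeta_0+c_2)\le1/\zeta_0$. Since $\ln\cosh u-u^2/2$ decreases with $|u|$, we also have
$$\frac{1+c_1\zeta_0}{\zeta_0+c_1}=\frac{\cosh((\gamma+\beta)/2)}{\cosh((\gamma-\beta)/2)}\le e^{\beta\gamma/2}.$$
Using $\beta\le d/n$ and (5), we conclude that
$$|F(p)|\le Me^{-d\gamma+n\beta\gamma/2}\le Me^{-d\gamma/2}\le M\eta.$$
The lemma follows because $D(p)=2p^2F(p)$. ◀
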